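# Exact Worst-Case Sub-Weibull Concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration inequalities for sums of independent sub-Weibull random variables are usually compared through the constants in their exponents. For every heavy-tailed index $0<\theta<1$, we determine the best possible bound itself. We give a formula for the largest tail probability allowed by the sub-Weibull norms, with a relative error that decays polynomially, uniformly in the sample size and the weights. It covers the Gaussian range, the big-jump range and the transition between them, and three-point variables attain it. For $\theta<2/3$ it involves only the normal distribution function, and for $\theta<1/2$ it extends to a variance constraint. We also give an inequality with fully specified constants that is optimal up to a power of the logarithm of the probability. An application to confidence intervals shows that the results depend essentially on independence.

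## 1 Introduction

Finite-sample statistics relies on concentration inequalities, which bound the tail of a sum through a few numbers attached to its terms. High-order products and powers of sub-Gaussian data may have no exponential moments, but they have a finite sub-Weibull norm $\|\cdot\|_{\psi_\theta}$ with $\theta<1$.

Let $X_1,\dots,X_n$ be independent and centered, let $w_i$ be real weights, and put $b_i=|w_i|\,\|X_i\|_{\psi_\theta}$. For $\theta\le1$, Kuchibhotla and Chakrabortty (2022) proved
$$P\Big(\Big|\sum_i w_iX_i\Big|\ge C_1(\theta)\|b\|_2\sqrt t+C_2(\theta)\|b\|_\infty t^{1/\theta}\Big)\le2e^{-t}.\tag{1}$$
Theorem 1 of Zhang and Wei (2022), our starting point, sharpens the constants. Bong and Kuchibhotla (2023) showed that this shape is optimal up to constants in the exponent. Bakhshizadeh et al. (2023) gave bounds for i.i.d. sums that are sharp on the logarithmic scale in the Gaussian and big-jump ranges. Recently, Shen and Lv (2026) refined the case $\theta\ge1$, and Khribch and Chérief-Abdellatif (2026) found the best Chernoff exponent under a pointwise tail bound.

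Even an exact constant in the exponent leaves the probability undetermined within a factor $e^{o(t)}$. The best possible bound is
$$T(x)=\sup\Big\{P\Big(\Big|\sum_{i=1}^n\xi_i\Big|\ge x\Big):\ \xi_i\text{ independent},\ E\xi_i=0,\ \|\xi_i\|_{\psi_\theta}\le b_i\Big\}.$$
For bounded summands, Talagrand (1995) and Bentkus (2004) studied the analogous problem up to constant factors. For i.i.d. sums with one fixed, regular Weibull-like law, exact asymptotics are classical (Nagaev, 1969; Borovkov and Mogul'skii, 2006). They do not give $T$, whose extremal laws change with $x$ and with the weights.

The contributions are as follows.

(i) For $0<\theta<1$, Theorem 1 determines $T(x)$ within a factor $1+O((\|b\|_\infty/x)^{(1-\theta)/2})$, uniformly over $n$, $b$ and $x\ge\|b\|_2$. To our knowledge, $T$ was not previously known even within a constant factor.

(ii) We identify asymptotically extremal summands. Those with the $k$ largest norms make rare large jumps, and the others are bounded and slightly skewed.

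(iii) Theorem 2 is a constant-specified inequality valid for all $x>0$. In the range of Theorem 1 it exceeds $T$ by at most a constant times a power of $\log(e/T)$.

(iv) We compute the worst-case non-coverage of confidence intervals for a mean, and show that martingales can exceed it by an arbitrarily large factor.

The proofs use three classical devices: truncation (Fuk and Nagaev, 1971), Cramér's exponential tilting, and the two-point decomposition of a centered law known from Skorokhod embedding. The main new step is Lemma 5, which compares any truncated sum with a two-parameter family at all relevant tilts at once.

## 2 Exact Concentrations for Sub-Weibull Summation

Throughout, $0<\theta<1$. The positive constants $c,C,x_0$, and those in $O(\cdot)$, depend only on $\theta$. We write $\bar\Phi$ for the standard normal tail, with the convention $\bar\Phi(z/0)=1\{z\le0\}$. Proofs are in the Appendix.

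### 2.1 The sub-Weibull norm and three-point variables

**Definition 1 (Sub-Weibull norm).** With $\psi(u)=e^{|u|^\theta}-1$, let $\|X\|_{\psi_\theta}=\inf\{K>0:E\psi(X/K)\le1\}$.

Put $g(u)=\psi(u)/u^2$ for $u>0$. Then $ug'(u)/g(u)=\theta u^\theta/(1-e^{-u^\theta})-2$. This expression has positive derivative, is negative at $u=1$, and is unbounded. So $g$ has a unique minimizer $a>1$, and $g''(a)>0$. Set
$$v=a^2/\psi(a),\qquad\text{so that}\qquad EX^2\le v\,E\psi(X).$$
For $\theta=1/2$, $a\approx15.4$ and $v\approx4.78$.

**Definition 2 (Three-point variables).** For $p,q>0$ let
$$\nu_{p,q}=\frac{q\delta_p+p\delta_{-q}}{q\psi(p)+p\psi(q)},\qquad m(s;p,q)=\int(e^{su}-1)\,d\nu_{p,q}(u).$$
For $p,q\ge1$, $\nu_{p,q}$ has mass less than one. The variable $W_{p,q}$ has law $\nu_{p,q}$ off zero, with the remaining mass at zero. It is centered and $\|W_{p,q}\|_{\psi_\theta}=1$.

**Lemma 1 (Extremal truncated moment generating function).** Fix $\gamma\in(0,1)$. For small $s\ne0$, $m(s;\cdot,\cdot)$ has a unique maximizer $(p(s),q(s))$ on $[1,2a]^2$. It is also the maximizer over
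$$\{p,q>0:\ sp\le\gamma p^\theta,\ -sq\le\gamma q^\theta\},\tag{2}$$
and it extends analytically to $s=0$ with value $(a,a)$.

Put $W(s)=W_{p(s),q(s)}$ and $\ell(s,t)=\log Ee^{sW(t)}$. Then $W(-s)$ has the law of $-W(s)$. Moreover, for small $s,t$ and centered $X$ with $E\psi(X)\le1$:

(a) If $sX\le\gamma|X|^\theta$ a.s., then $Ee^{sX}-1\le E\psi(X)\,(e^{\ell(s,s)}-1)$.

(b) $\ell(s,s)-\ell(s,t)=s^2(s-t)^2(\kappa+O(|s|+|t|))$ for a constant $\kappa=\kappa(\theta)>0$.

(c) The third and fourth cumulants of $X$ differ from those of $W(0)$ by at most $C\sqrt{v-EX^2}$.

### 2.2 Main results: the worst-case tail probability

After reordering, rescaling and dropping zero terms, assume $1=b_1\ge\dots\ge b_n>0$. Put
$$h=(\theta/4)^{1/(1-\theta)}x,\qquad\rho=h^{\theta-1},\qquad\sigma_k^2=v\sum_{i>k}b_i^2.$$
For $0\le k\le n$ and $|\tau|\le\rho$, let $S_{k,\tau}=\sum_{i>k}b_iW(\tau b_i)$, with independent terms. Its cumulant function and rate function are
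$$\Lambda_{k,\tau}(\lambda)=\sum_{i>k}\ell(\lambda b_i,\tau b_i),\qquad I_{k,\tau}(z)=\sup_{\lambda\in\mathbb R}\{\lambda z-\Lambda_{k,\tau}(\lambda)\}.$$
We approximate its right and left tails by
$$G^\pm_{k,\tau}(z)=\begin{cases}\bar\Phi\big(\sqrt{2I_{k,\tau}(\pm z)}\big),&z>0,\\ \bar\Phi(z/\sigma_k),&z\le0.\end{cases}$$
For a pair $G=(G^+,G^-)$ of functions from $\mathbb R$ to $[0,1]$, define
$$U_i(G)=\max_\pm\sup_{y\ge h}e^{-(y/b_i)^\theta}G^\pm(x-y),\qquad\mathcal F_k(G)=G^+(x)+G^-(x)+\sum_{i\le k}U_i(G).$$
A single function stands for the pair with equal entries. Finally, let
$$F(x)=\max_{1\le k\le n}\ \sup_{|\tau|\le\rho}\ \mathcal F_k(G_{k,\tau}).$$

**Theorem 1 (Exact concentration for sub-Weibull summation).** For all $n$, $b$ and $x\ge\max\{\|b\|_2,x_0\}$, the following hold.

(a) The worst-case tail satisfies
$$\Big|\frac{T(x)}{F(x)}-1\Big|\le Cx^{-(1-\theta)/2}.$$
In particular, $P(|\sum_iw_iX_i|\ge x)\le(1+Cx^{-(1-\theta)/2})F(x)$.

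(b) Up to the same relative error, $T(x)$ is attained by independent variables
$$\xi_i=\pm b_iW_{y_i/b_i,\,a}\quad(i\le k),\qquad\xi_i=b_iW(\tau b_i)\quad(i>k),\tag{3}$$
for suitable $k$, $\tau$, signs and $y_i\ge h$.

(c) If $\theta<2/3$, then $T(x)=(1+O(x^{-c}))\max_{1\le k\le n}N_k(x)$, where
$$N_k(x)=2\bar\Phi\Big(\frac x{\sigma_k}\Big)+\sum_{i\le k}\sup_{y\ge h}e^{-(y/b_i)^\theta}\,\bar\Phi\Big(\frac{x-y}{\sigma_k}\Big).$$

(d) If $\theta<1/2$ and $V\ge1$, the supremum defining $T(x)$, under the additional constraint $\sum_iE\xi_i^2\le V$, equals
$$(1+O(x^{-c}))\max\{N_k(x):1\le k\le n,\ \sigma_k^2\le V\}.$$

**Remark 1.** Every valid bound in terms of $b$, including (1) with any admissible constants, is at least $T(x)$. Hence no such bound can improve (a) by more than its relative error. The condition $x\ge\|b\|_2$ excludes only a range where the inequality of Zhang and Wei (2022) is vacuous.

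**Remark 2.** A summand can spend its budget $E\psi(\xi_i/b_i)\le1$ on variance or on a large jump, and $k$ records the best division. The parameter $\tau$ sets the skewness. It must be optimized because the terms of $\mathcal F_k$ favor different skewness. Neither trade-off arises for a fixed law.

We have not computed $C$ and $x_0$. The next inequality contains no unspecified constant.

**Theorem 2 (Constant-specified concentration).** For arbitrary $x,h>0$, put
$$A=\sum_i\frac{e^{h^\theta}}{\psi(h/b_i)},\qquad\bar m_i(\lambda)=\sup_{0<p\le h/b_i,\ q>0}m(\lambda b_i;p,q),$$
$$\tilde I(z)=\sup_{\lambda\ge0}\Big\{\lambda z-\sum_i\log(1+\bar m_i(\lambda))\Big\}.$$
Then
$$T(x)\le2e^{-\tilde I(x)}+2A\exp\{Ae^{-(2-2^\theta)h^\theta}\}\sup_{y\ge h}e^{-y^\theta-\tilde I(x-y)}.\tag{4}$$
For $x$ and $h$ as in Theorem 1, the right side is at most $C\,T(x)\log^{3/\theta}(e/T(x))$.

## 3 Statistical Application: Confidence Intervals for a Mean

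Suppose independent observations have a common mean, and their centered versions have norm at most $K$. Take all $b_i=1$. The worst-case non-coverage of the interval $\bar X\pm Kx/n$ is then $T(x)$.

For example, let $\theta=1/2$. By Theorem 1(c), the shortest such 95% interval has half-width asymptotic to $\bar\Phi^{-1}(0.025)K\sqrt{v/n}\approx4.29K/\sqrt n$. Theorem 1 of Zhang and Wei (2022) gives more than $1900K/\sqrt n$. At very high confidence the answer takes a different form.

**Corollary 1.** Let all $b_i=1$, and let $x\to\infty$ with $n/x^{2-2\theta}$ bounded. Put $\lambda=\theta x^{\theta-1}$ and $H(r)=\sup_{t\in\mathbb R}e^{rt}\bar\Phi(t)$. Then, for every $0<\theta<1$,
$$T(x)\sim e^{-x^\theta}\max_{1\le k\le n}k\,H\big(\lambda\sqrt{v(n-k)}\big).$$

If $\lambda\sqrt{vn}\to s>0$, it follows that $T(x)/(ne^{-x^\theta})\to\max_{0\le u\le1}(1-u)H(s\sqrt u)$. Since $H(r)\sim e^{r^2/2}/(r\sqrt{2\pi})$ as $r\to\infty$, this limit is asymptotic to $2e^{s^2/2-1}/(\sqrt{2\pi}s^3)$ as $s\to\infty$. Only a fraction of about $2/s^2$ of the extremal summands can then make a large jump.

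**Remark 3 (Independence is essential).** Take $n-k$ independent copies of $W(0)$, with sum $Y$. Follow them by $k$ conditionally independent copies of $W_{x-Y,a}$, or by zeros if $|Y|>x/2$. These are martingale differences with conditional norms at most one.

Since $(x-Y)^\theta\le x^\theta-\lambda Y$, their sum is at least $x$ with probability at least $(1-o(1))ke^{-x^\theta}E[e^{\lambda Y};|Y|\le x/2]$. For $s^2>2$ and $k\sim2n/s^2$, the central limit theorem and Fatou's lemma bound this below by $(1-o(1))ne^{-x^\theta}\cdot2e^{s^2/2-1}/s^2$. For large $s$, this exceeds $T(x)$ by a factor of about $\sqrt{2\pi}\,s$. So Theorem 1 fails for martingales, even up to a constant factor.

## 4 Conclusions

For heavy-tailed sub-Weibull sums, Theorem 1 gives the best possible concentration inequality up to a vanishing relative error in the probability. We make no claim for $\theta\ge1$. That range, variance constraints for $\theta\ge1/2$, and numerical values of $C$ and $x_0$ are left for further study.

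## Appendix

### A.1 Proof of Lemma 1

Since $\nu_{p,q}$ is centered, $f(s;p,q)=m(s;p,q)/s^2$ is analytic on $\mathbb R\times(0,\infty)^2$. Direct calculation gives
$$\frac1{2f(0;p,q)}-\frac1v=\frac{p[g(p)-g(a)]+q[g(q)-g(a)]}{p+q},\qquad\partial_sf(0;p,q)=\frac{p-q}3f(0;p,q).$$
Thus $f(0;\cdot)$ has maximum $v/2$ at $(a,a)$, with negative definite Hessian.

Outside any neighborhood of $a$, $p[g(p)-g(a)]/(1+p)$ is bounded away from zero. Indeed, $\psi(p)/p\to\infty$ as $p\to0$, and $g(p)\to\infty$ as $p\to\infty$. Hence $f(0;\cdot)$ is bounded away from $v/2$ outside any neighborhood of $(a,a)$. On the set (2), Taylor's formula gives
$$|f(s;p,q)-f(0;p,q)|\le\frac{|s|}6\int|u|^3e^{\gamma|u|^\theta}d\nu_{p,q}\le C_\gamma|s|,$$
because $\int\psi\,d\nu_{p,q}=1$.

For small $s$, the set (2) contains $[1,2a]^2$, and maximization over either set reduces to a small ball about $(a,a)$ on which $f(s;\cdot)$ is strictly concave. The implicit function theorem gives the unique analytic maximizer. The gradient of $\partial_sf(0;\cdot)$ at $(a,a)$ is $(v/6,-v/6)$, so $(p'(0),q'(0))\ne0$. The symmetry follows from $m(-s;p,q)=m(s;q,p)$.

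(a) Assume $X$ is not a.s. zero. Since $EX_+=EX_-$, its law off zero is
$$\int\nu_{p,q}\,d\pi(p,q),\qquad d\pi=\frac{q\psi(p)+p\psi(q)}{EX_+}P(X\in dp)P(-X\in dq)\quad(p,q>0).\tag{5}$$
The measure $\pi$ has mass $E\psi(X)$ and is carried by (2). Integrating $m(s;p,q)\le e^{\ell(s,s)}-1$ proves (a).

(b) The function $(\ell(s,s)-\ell(s,t))/s^2$ is analytic, nonnegative, and zero on $s=t$. So it equals $(s-t)^2$ times an analytic function. At $s=0$ it equals $f(0;a,a)-f(0;p(t),q(t))\ge ct^2$, so $\kappa>0$.

(c) The properties of $g$ give $(u^2-a^2)^2\le C[g(|u|)-g(a)]$. With $d=v-EX^2\in[0,v]$, it follows that $EX^2(X^2-a^2)^2\le Cd$. By Cauchy–Schwarz, both $EX^3=EX(X^2-a^2)$ and $EX^4-a^2EX^2$ are $O(\sqrt d)$. The second, third and fourth moments of $W(0)$ are $v$, $0$ and $a^2v$, and the claim follows. ∎

### A.2 Auxiliary lemmas

Write $B=\|b\|_2\le x$, and take $x_0$ as large as needed. Fix $\theta<\gamma_1<\gamma_2<\gamma_3<1$ and use Lemma 1 with $\gamma=\gamma_3$. Put
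$$\eta=\rho^{1/2},\qquad L=(\log x)^{2/\theta},\qquad J=\sum_ie^{-(x/b_i)^\theta}.$$
Then $\theta\rho x=4x^\theta$ and $e^{-x^\theta}\le J=N_n\le F$. We write $u\preceq u'$ for $u\le(1+C\eta)u'$, and $u\simeq u'$ if this holds in both directions.

For $y\ge h$, the inequality $b^{-\theta}\ge1+\theta\log(1/b)$ gives
$$1/\psi(y/b_i)\simeq e^{-(y/b_i)^\theta}\le b_i^{\theta h^\theta}e^{-y^\theta}.\tag{6}$$
Also $b\mapsto b^{-2}e^{-(y/b)^\theta}$ increases on $(0,1]$, so $U_i(G)/b_i^2$ is nonincreasing in $i$.

Call an index $i$ *small* if $b_i^\theta<\theta/\gamma_1$. The sum of $b_i^{\theta h^\theta}$ over small indices is at most $e^{-cx^\theta}$. For every other index, including $i=1$, the map $y\mapsto(y/b_i)^\theta$ is $\gamma_1\rho$-Lipschitz on $[h,\infty)$.

Call $G$ *regular at* $z_*\ge0$ if
$$G^\pm(z_*)\preceq e^{-\gamma_1\rho z_*/2}\qquad\text{and}\qquad G^\pm(z)\preceq e^{-\gamma_1\rho(z-z_*)}G^\pm(z_*)\quad(z\ge z_*).$$

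**Lemma 2.** Let $k\ge1$.

(a) If $G^\pm(z)\preceq e^{-\gamma_1\rho z}$ for $z\ge0$, then $\mathcal F_k(G)\preceq J$.

(b) If $G$ is regular at $z_*$, then $\mathcal F_k(G)\preceq\mathcal F_k(G1_{(-\infty,z_*]})+\eta J$.

*Proof.* By (6), small indices contribute at most $e^{-cx^\theta}U_1(G)$. For the others, the Lipschitz bound gives $U_i(G)\preceq e^{-(x/b_i)^\theta}$ in (a). In (b), it lets us replace any $y<x-z_*$ by $x-z_*$ at the cost of a factor $1+C\eta$. Finally, $G^\pm(x)\preceq e^{-\gamma_1\rho x/2}\le e^{-2x^\theta}$ in (a), and also in (b) when $x>z_*$. ∎

Call $Z=\sum_i\zeta_i$ a *truncated sum* if the $\zeta_i$ are independent and centered, $|\zeta_i|\le h$, and $E\psi(\zeta_i/b_i)\le1$. Each $S_{k,\tau}$ is one. Write $G_Z^\pm(z)=P(\pm Z\ge z)$ and $\Lambda_Z(\lambda)=\log Ee^{\lambda Z}$, and let $I_Z$ be the Legendre transform of $\Lambda_Z$. Since $\ell(-s,-t)=\ell(s,t)$, we have $\partial_s^2\ell(s,t)=v+O(s^2+t^2)$, and so
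$$\Lambda_{k,\tau}''(\lambda)=(1+O(\rho^2))\sigma_k^2\qquad(|\lambda|\le\rho).\tag{7}$$

Let $\varphi$ be the standard normal density, and put
$$M(u)=\int_0^\infty e^{-ut}\varphi(t)\,dt,\qquad\Psi(I)=\bar\Phi(\sqrt{2I})=e^{-I}M(\sqrt{2I}).$$
On $[0,\infty)$, $M(u)$ is of order $1/(1+u)$. Moreover, $M$ decreases and $uM(u)$ increases, so $u\simeq u'$ implies $M(u)\simeq M(u')$. If $I$ is convex with $I(z_*)\ge\gamma_1\rho z_*/2$ and $I'(z_*)\ge\gamma_1\rho$, then $e^{-I}$ and $\Psi(I)$ are regular at $z_*$.

We use the Berry–Esseen theorem: for independent centered $Y_i$ with total variance $\sigma^2>0$, the distribution function of $\sum_iY_i$ is uniformly within $C\sigma^{-3}\sum_iE|Y_i|^3$ of that of $N(0,\sigma^2)$.

**Lemma 3 (Uniform Cramér approximation).** Let $Z$ be a truncated sum with variance $\sigma^2$.

(a) If $\sigma\le2\rho^{-2/3}$, then $G_Z^\pm(z)\le e^{-I_Z(\pm z)}\preceq e^{-\gamma_1\rho z}$ for $z\ge0$.

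(b) If $\sigma\ge\rho^{-2/3}/2$, then $\Lambda_Z''(\lambda)=(1+O(\rho L))\sigma^2$ for $|\lambda|\le\gamma_3\rho$. If also $s\simeq\sigma$ and $z_*=\gamma_2\rho s^2$, then
$$G_Z^\pm(z)\simeq\bar\Phi(z/s)\quad(z\le0),\qquad G_Z^\pm(z)\simeq\Psi(I_Z(\pm z))\quad(0\le z\le z_*).$$
In the latter range, $I_Z(\pm z)$ is attained at some $|\lambda|\le\gamma_3\rho$. All of $G_Z$, $\Psi(I_Z(\pm\,\cdot))$ and $\bar\Phi(\cdot/s)$ are regular at $z_*$.

*Proof.* For $|\lambda|\le\gamma_3\rho$ we have $|\lambda\zeta_i|\le\gamma_3|\zeta_i/b_i|^\theta$. Hence
$$E|\zeta_i|^je^{|\lambda\zeta_i|}\le Cb_i^j\qquad(1\le j\le5).\tag{8}$$
Splitting at $|\zeta_i|=L$ also gives
$$\sum_iE|\zeta_i|^3e^{|\lambda\zeta_i|}\le2L\sigma^2+CB^2e^{-cL^\theta}\le2L\sigma^2+1.$$
Let $E_\lambda$ be expectation under the density $e^{\lambda Z-\Lambda_Z(\lambda)}$. Since $Ee^{\lambda\zeta_i}\ge1$, the third absolute central moments under $E_\lambda$ sum to at most $C(L\sigma^2+1)$. This bounds $|\Lambda_Z'''|$, so $\Lambda_Z''=\sigma^2+O(\rho L\sigma^2+\rho)$. Part (a) follows from Chernoff's bound, as $\Lambda_Z(\pm\gamma_1\rho)\le C\rho^{2/3}$.

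For (b), it suffices to treat the plus sign. The Berry–Esseen error under each $E_\lambda$ is $O(L/\sigma)$. Taking $\lambda=0$ settles $z\le0$.

For $0\le z\le z_*$, the equation $\Lambda_Z'(\lambda)=z$ has a solution $\lambda\simeq z/s^2$ in $[0,\gamma_3\rho]$. Put $s_\lambda^2=\Lambda_Z''(\lambda)$ and $u=\lambda s_\lambda$. For $z'\ge z$,
$$\begin{aligned}P(Z\ge z')&=e^{-I_Z(z)-\lambda(z'-z)}E_\lambda[e^{-\lambda(Z-z')};Z\ge z']\\&=e^{-I_Z(z)-\lambda(z'-z)}\Big[\int_0^\infty e^{-ut}\varphi\Big(t+\frac{z'-z}{s_\lambda}\Big)dt+O(L/\sigma)\Big],\end{aligned}$$
because the function inside $E_\lambda$ has total variation at most two.

The integral equals $M(u)$ at $z'=z$ and is smaller for $z'>z$. Relative to $M(u)$, the error is $O(L/\sigma+\rho L)=O(\eta)$. Also $I_Z(z)=\int_0^\lambda t\Lambda_Z''(t)\,dt\simeq u^2/2$. This proves the approximation. At $z=z_*$ we have $I_Z'(z_*)=\lambda\simeq\gamma_2\rho$ and $I_Z(z_*)\simeq\gamma_2\rho z_*/2$. The same relations hold for $z^2/(2s^2)$, and the regularity claims follow. ∎

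**Lemma 4 (One big jump).** Let $S=\sum_i\xi_i$ be admissible for $T$. There are a truncated sum $Z=\sum_i\zeta_i$ and numbers $\epsilon_i\in[0,1]$ such that $E\psi(\zeta_i/b_i)\le1-\epsilon_i$, $\operatorname{Var}Z\le\operatorname{Var}S+1$, and
$$P(|S|\ge x)\preceq\mathcal F_k(G_Z)\qquad\text{whenever }k\ge1\text{ and }\sum_{i\le k}b_i^2\ge R:=\sum_i\epsilon_ib_i^2.$$

*Proof.* Let $\xi_i'=\xi_i1\{|\xi_i|\le h\}$ and $e_i=E[\psi(\xi_i/b_i);|\xi_i|>h]$. By (6), $|E\xi_i'|\le e_ib_i^3e^{-cx^\theta}$. Obtain $\zeta_i$ by independently replacing $\xi_i'$ with $-b_i\operatorname{sign}(E\xi_i')$, with probability
$$\delta_i=\frac{|E\xi_i'|}{b_i+|E\xi_i'|}\le e_ib_i^2e^{-cx^\theta}.$$
Then $\zeta_i$ is centered, the variance bound holds, and we may take $\epsilon_i=(1-\eta)e_i$.

Write $G=G_Z$ and $U_i=U_i(G)$. We have $\prod_i(1-\delta_i)\simeq1$ and $P(|\zeta_i|>L)\le\eta/2$. Hence, for any set $\mathcal A$ of $j$ indices,
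$$P\Big(\pm\sum_{i\notin\mathcal A}\xi_i'\ge z\Big)\preceq(1+\eta)^jG^\pm(z-jL).\tag{9}$$
Decompose $\{|S|\ge x\}$ according to $\mathcal A=\{i:|\xi_i|>h\}$, and condition on $(\xi_i)_{i\in\mathcal A}$.

*No jump.* The contribution is $\preceq G^+(x)+G^-(x)$.

*One jump.* Given $\xi_i=\pm y$ with $y>h\ge L$, the probability is $\preceq G^\pm(x-y-L)+G^\mp(x)$. The terms $G^\mp(x)$ contribute at most $e^{-cx^\theta}\max_\pm G^\pm(x)$ in total. The other term contributes at most
$$e_i\max_\pm\sup_{y>h}\frac{G^\pm(x-y-L)}{\psi(y/b_i)}.$$
If $i$ is not small, this is $\preceq e_ie^{\gamma_1\rho L}U_i\preceq\epsilon_iU_i$. By (6), the small indices contribute at most $e^{-cx^\theta}U_1$.

*Several jumps.* The function $y^\theta+y'^\theta-(y+y')^\theta$ increases in each variable. So for $y_1,\dots,y_j\ge h$,
$$\Big(\sum_ly_l\Big)^\theta\le\sum_ly_l^\theta-(j-1)(2-2^\theta)h^\theta.\tag{10}$$
Apply (9) and $G^\pm(x-Y)\le U_1e^{Y^\theta}$ with $Y=\sum_{i\in\mathcal A}|\xi_i|+jL$. By (6), $E[e^{|\xi_i|^\theta};|\xi_i|>h]\le2b_i^2$. The total contribution is therefore at most
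$$U_1\sum_{j\ge2}(CB^2e^{L^\theta})^je^{-(j-1)(2-2^\theta)h^\theta}\le e^{-cx^\theta}U_1.$$

It remains to show $\sum_i\epsilon_iU_i\le\sum_{i\le k}U_i$. Since $u_i=U_i/b_i^2$ is nonincreasing,
$$\sum_i(1\{i\le k\}-\epsilon_i)b_i^2u_i\ge u_k\Big(\sum_{i\le k}b_i^2-R\Big)\ge0.\qquad∎$$

Define $\Lambda^*(\lambda)=\sum_i\ell(\lambda b_i,\lambda b_i)$ for $|\lambda|\le\rho$. It is even, with second derivative $(1+O(\rho))\sigma_0^2$. By Lemma 1(b),
$$Q_{k,\tau}(\lambda):=\Lambda^*(\lambda)-\Lambda_{k,\tau}(\lambda)=(1+O(\rho))\lambda^2\Big[\frac v2\sum_{i\le k}b_i^2+\kappa(\lambda-\tau)^2\sum_{i>k}b_i^4\Big].\tag{11}$$

**Lemma 5 (Comparison at all tilts).** Let $Z$ and $R$ be as in Lemma 4, with $\sigma^2=\operatorname{Var}Z\ge\rho^{-4/3}$. There are $k\ge1$ and $|\tau|\le\rho$ such that $\sum_{i\le k}b_i^2\ge R$, $\sigma_k^2=(1+O(\rho L))\sigma^2$, and
$$\Lambda_Z(\lambda)\le\Lambda_{k,\tau}(\lambda)+C\rho\,(1+Q_{k,\tau}(\lambda))\qquad(|\lambda|\le\gamma_3\rho).\tag{12}$$

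*Proof. Step 1: the deficiency of $Z$.* On $[-\gamma_3\rho,\gamma_3\rho]$, let
$$\Delta(\lambda)=\frac{\Lambda^*(\lambda)-\Lambda_Z(\lambda)}{\lambda^2}=\int_0^1(1-u)(\Lambda^*-\Lambda_Z)''(u\lambda)\,du,$$
and let $\tau$ minimize $\Delta$. Quotients at zero are understood as limits. With $m_i=e^{\ell(\lambda b_i,\lambda b_i)}-1$, Lemma 1(a) gives
$$\Delta(\lambda)\ge\lambda^{-2}\sum_i\frac{\epsilon_im_i}{1+m_i}\ge(1-C\rho)\frac{vR}2.\tag{13}$$

*Step 2: its curvature.* Put $B_4=\sum_ib_i^4$ and $D=vB^2-\sigma^2=2\Delta(0)$. By (8), the fifth derivative of $\Lambda^*-\Lambda_Z$ is $O(B_4)$. Lemma 1(b) gives $\ell(s,s)=\ell(s,0)+\kappa s^4+O(|s|^5)$. Together with Lemma 1(c) and Cauchy–Schwarz, these facts yield
$$|\Delta'(0)|\le C\sqrt{B_4D},\qquad|\Delta''|\le CB_4,\qquad\Delta''=2\kappa B_4+O\big(\rho B_4+\sqrt{B_4D}\big).$$
The first two bounds give $D/2\le\Delta(\tau)+C\rho\sqrt{B_4D}+C\rho^2B_4$, so $D\le C(\Delta(\tau)+\rho^2B_4)$. Thus
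$$\sqrt{B_4D}\le\rho B_4+D/\rho\le C(\rho B_4+\Delta(\tau)/\rho).$$
Since $\Delta'(\tau)(\lambda-\tau)\ge0$ and $|\lambda-\tau|\le2\rho$, Taylor's formula at $\tau$ now gives
$$\Delta(\lambda)\ge(1-C\rho)\big[\Delta(\tau)+\kappa B_4(\lambda-\tau)^2\big].\tag{14}$$

*Step 3: the choice of $k$.* Put $\omega_i=\ell(\tau b_i,\tau b_i)/\tau^2=(1+O(\rho))vb_i^2/2$. By Lemma 3(b),
$$\sum_i\omega_i-\Delta(\tau)=\Lambda_Z(\tau)/\tau^2=(1+O(\rho L))\sigma^2/2.\tag{15}$$
Let $k\ge1$ be minimal with both $\sum_{i\le k}\omega_i\ge\Delta(\tau)$ and $\sum_{i\le k}b_i^2\ge R$. Both conditions hold at $k=n$. The first condition and (15) give $\sigma_k^2\le(1+C\rho L)\sigma^2$.

By minimality, either $\sum_{i\le k}\omega_i\le\Delta(\tau)+C$ or $\sum_{i\le k}b_i^2\le R+1$. In both cases,
$$\frac v2\sum_{i\le k}b_i^2\le(1+C\rho)\Delta(\tau)+C,\qquad\sigma_k^2\ge(1-C\rho L)\sigma^2-C.$$
The first case uses (15), and the second uses (13) and $\sigma^2\le v(B^2-R)$. As $\rho L\sigma^2\ge1$, the variance claim follows. With (11) and (14), we also obtain $(1-C\rho)Q_{k,\tau}(\lambda)\le\lambda^2\Delta(\lambda)+C\rho^2$, which implies (12). ∎

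### A.3 Proof of Theorem 1

**(a) and (b).** *Step 1: lower bound.* Fix $k\ge1$ and $\tau$. In (3), choose the signs and the $y_i$ to attain $U_i(G_{S_{k,\tau}})$ within a factor $1-\eta$. For $i\le k$, the large atom of $\xi_i$ has probability $\simeq e^{-(y_i/b_i)^\theta}$. By (6),
$$\sum_{i\le k}\big(P(\xi_i\ne0)+E\xi_i^2\big)\le e^{-cx^\theta}.\tag{16}$$
Consider the disjoint events on which $\xi_1,\dots,\xi_k$ all vanish, or exactly one takes its large atom and the rest vanish. They give
$$\mathcal F_k(G_{S_{k,\tau}})\preceq P\Big(\Big|\sum_i\xi_i\Big|\ge x\Big).\tag{17}$$
For $k=n$, the left side is $J$.

If $\sigma_k\le\rho^{-2/3}$, Lemmas 2(a) and 3(a) give $\mathcal F_k(G_{k,\tau})\preceq J$. Otherwise, their parts (b) give $\mathcal F_k(G_{k,\tau})\preceq\mathcal F_k(G_{S_{k,\tau}})+\eta J$. Therefore
$$F\preceq\sup_{k\ge1,\ |\tau|\le\rho}\mathcal F_k(G_{S_{k,\tau}})\preceq T.\tag{18}$$
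Both (a) and (b) will follow from $T\preceq F$.

*Step 2: comparison of rate functions.* Take an admissible $S$, and take $Z$ from Lemma 4. If $\operatorname{Var}Z\le\rho^{-4/3}$, Lemmas 2(a) and 3(a) give $P(|S|\ge x)\preceq\mathcal F_n(G_Z)\preceq J\le F$.

Otherwise take $k,\tau$ from Lemma 5. Put $Q=Q_{k,\tau}$, $z_*=\gamma_2\rho\sigma_k^2$ and
$$I^*(z)=\sup_{0\le\lambda\le\gamma_3\rho}\{\lambda z-\Lambda^*(\lambda)\}.$$
Fix $0<z\le z_*$. Let $\lambda,\mu\in[0,\gamma_3\rho]$ solve $\Lambda_{k,\tau}'(\lambda)=z$ and $(\Lambda^*)'(\mu)=z$, and set $\Gamma=I_{k,\tau}(z)-I^*(z)\ge0$. We claim that
$$I_Z(z)\ge I_{k,\tau}(z)-C\rho L(1+\Gamma).\tag{19}$$
Both $I_Z(z)$ and $I_{k,\tau}(z)$ equal $(1+O(\rho L))z^2/(2\sigma_k^2)$, while $I^*(z)=(1+O(\rho))z^2/(2\sigma_0^2)$. If $\sigma_k^2\le\sigma_0^2/2$, then $\Gamma\ge I_{k,\tau}(z)/3$, and (19) follows.

If $\sigma_k^2>\sigma_0^2/2$, then (7) gives
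$$I_{k,\tau}(z)\ge\mu z-\Lambda_{k,\tau}(\mu)+cB^2(\lambda-\mu)^2,$$
that is, $\Gamma\ge Q(\mu)+cB^2(\lambda-\mu)^2$. By (11), $\sqrt{Q(t)}$ is within constant factors of
$$|t|\Big(\sum_{i\le k}b_i^2\Big)^{1/2}+|t(t-\tau)|\Big(\sum_{i>k}b_i^4\Big)^{1/2},$$
which is $CB$-Lipschitz on $[-\rho,\rho]$. Hence $Q(\lambda)\le C\Gamma$. Now (19) follows from (12) and $I_Z(z)\ge\lambda z-\Lambda_Z(\lambda)$.

Next, by Lemma 1(b), the convex function $\Lambda_{0,\mu}$ is tangent to $\Lambda^*$ at $\mu$. So $tz-\Lambda_{0,\mu}(t)\le I^*(z)$ for every $t$. Take the $t\in[0,\gamma_3\rho]$ that attains $I_{1,\mu}(z)$. Since $\Lambda_{0,\mu}(t)-\Lambda_{1,\mu}(t)=\ell(t,\mu)\le C\rho^2$, we get
$$I_{1,\mu}(z)\le I^*(z)+C\rho^2.\tag{20}$$
This last argument applies to every $0<z\le\gamma_2\rho\sigma_1^2$.

*Step 3: comparison of tails.* If $\Gamma\le4\log x$, then (19) gives $I_Z(z)\ge I_{k,\tau}(z)-\eta$. Since also $I_Z(z)\simeq I_{k,\tau}(z)$, Lemma 3(b) yields $G_Z^+(z)\preceq G^+_{k,\tau}(z)$.

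If $\Gamma>4\log x$, then (19) and (20) give $I_Z(z)\ge I_{1,\mu}(z)+3\log x$. Hence $G_Z^+(z)\preceq x^{-3}G^+_{1,\mu}(z)$.

The range $z\le0$ is covered directly by Lemma 3(b). The left tail follows on replacing $(Z,\tau)$ by $(-Z,-\tau)$. Thus
$$G_Z^\pm(z)\preceq G^\pm_{k,\tau}(z)+x^{-3}\bar G(z)\quad(z\le z_*),\qquad\text{where }\bar G=\sup_{|\mu|\le\rho}G^+_{1,\mu}.$$
The definition of $F$ gives $\bar G(x)\le F$ and $U_i(\bar G)\le b_i^2F$. The functional $\mathcal F_k$ is monotone and sublinear, so Lemmas 4 and 2(b) give
$$P(|S|\ge x)\preceq\mathcal F_k(G_{k,\tau})+x^{-3}(2+B^2)F+\eta J\preceq F.$$
Since $\eta\le Cx^{-(1-\theta)/2}$, this proves (a) and (b).

**(c)** In the setting of Lemma 3(b), suppose that $\Lambda_Z''=(1+O(\delta))s^2$ on $|\lambda|\le\gamma_3\rho$, where $\delta x^\theta\le x^{-c}$. Then $I_Z(\pm z)=(1+O(\delta))z^2/(2s^2)$ on $[0,z_*]$.

For $z\le z_*$, it follows that $G_Z^\pm(z)=(1+O(x^{-c}))\bar\Phi(z/s)$, unless $z>0$ and $z^2/(2s^2)>3x^\theta$. In that case both tails are at most $e^{-2x^\theta}$. By Lemma 2(b),
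$$\mathcal F_k(G_Z)=(1+O(x^{-c}))\,\mathcal F_k(\bar\Phi(\cdot/s))+O(\eta J).\tag{21}$$
If $\theta<2/3$ and $\sigma_k>\rho^{-2/3}$, then (7) lets us take $Z=S_{k,\tau}$, $s=\sigma_k$ and $\delta=\rho^2$. For the remaining $k$, Lemma 2(a) shows that both $N_k$ and $\mathcal F_k(G_{S_{k,\tau}})$ are $\preceq J=N_n$. Now use (18) and (a).

**(d)** For $\theta<1/2$, (21) applies with $\delta=\rho L$.

For the upper bound, take $Z$ from Lemma 4. Its variance satisfies $\sigma^2\le\min\{V+1,\,v(B^2-R)\}$. If $\sigma\le\rho^{-2/3}$, the probability is $\preceq J=N_n$. Otherwise, let $k\ge1$ be minimal with $\sigma_k^2\le\sigma^2-1$. Then $\sigma_k^2\le V$, $\sum_{i\le k}b_i^2\ge R$ and $\sigma_k^2=\sigma^2+O(1)$. Lemma 4 and (21) with $s=\sigma_k$ give the bound.

For the lower bound, the variables (3) with $k=n$ satisfy the variance constraint by (16), and their tail probability is $\succeq J$. This handles every $k$ with $\sigma_k\le\rho^{-2/3}$. For any other $k$ with $\sigma_k^2\le V$, let $k'$ be minimal with $\sigma_{k'}^2\le\sigma_k^2-1$. The variables (3) with parameters $(k',0)$ have total variance at most $V$. Apply (17), the inequality $\mathcal F_{k'}\ge\mathcal F_k$, and (21) with $Z=S_{k',0}$ and $s=\sigma_k$. ∎

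### A.4 Proof of Theorem 2

Apply (5) to $\xi_i/b_i$. For $\lambda\ge0$, components with $p>h/b_i$ contribute nonpositively to $Ee^{\lambda\xi_i1\{\xi_i\le h\}}-1$, so this quantity is at most $\bar m_i(\lambda)$. Since $\bar m_i\ge0$, every subsum of the variables $\xi_i1\{\xi_i\le h\}$ has right tail at most $e^{-\tilde I(z)}$.

Let $U$ be the supremum in (4), and decompose according to the set of indices with $\xi_i>h$. The function $e^{y^\theta}/\psi(y/b_i)$ decreases in $y$, so $\sum_iE[e^{\xi_i^\theta};\xi_i>h]\le A$. Using $e^{-\tilde I(x-Y)}\le Ue^{Y^\theta}$ for $Y\ge h$, together with (10), we get
$$P\Big(\sum_i\xi_i\ge x\Big)\le e^{-\tilde I(x)}+U\sum_{j\ge1}\frac{A^j}{j!}e^{-(j-1)(2-2^\theta)h^\theta}.$$
The same bound for the variables $-\xi_i$ proves (4).

Now take $x,h$ as in Theorem 1. By (6), $A\le2x^2$, and by Lemma 1, $\tilde I\ge I^*$. Let $\Xi(t)=t\sqrt{\log(e/t)}$, which increases on $(0,1]$. We claim that
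$$u:=\mathcal F_1(e^{-I^*})\le C\,\Xi(T).$$
If $\sigma_1\le\rho^{-2/3}$, then $\Lambda^*(\gamma_1\rho)\le\eta$, and Lemma 2(a) gives $u\preceq J\preceq T$.

Otherwise $e^{-I^*}$ is regular at $z_*=\gamma_2\rho\sigma_1^2$. By (20) and $e^{-I}\le C\sqrt{1+I}\,\Psi(I)$, we have $e^{-I^*(z)}\le C\,\Xi(\bar G(z))$ for $z\le z_*$. The claim follows from Lemma 2(b), the bounds $\bar G(x),U_1(\bar G)\le F\preceq T$, and $r\,\Xi(t)\le\Xi(rt)$ for $0<r\le1$.

The right side of (4) is at most $u+Cx^2\min\{u,e^{-h^\theta}\}$. If $T\ge e^{-h^\theta/2}$, the second term is at most $CT$. Otherwise $x\le C\log^{1/\theta}(1/T)$. Since $2/\theta+1/2\le3/\theta$, the result follows. ∎

### A.5 Proof of Corollary 1

Here $z_*^2/\sigma_k^2=\gamma_2^2\rho^2\sigma_k^2$ is bounded. By (7), $I_{k,\tau}(\pm z)=z^2/(2\sigma_k^2)+o(1)$ uniformly on $[0,z_*]$. The proof of Theorem 1(c) therefore gives $T\sim\max_kN_k$ for every $\theta<1$.

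Since $x^2/\sigma_k^2$ is at least of order $x^{2\theta}$, the term $2\bar\Phi(x/\sigma_k)$ is $o(e^{-x^\theta})$. The rest of $N_k$ is
$$ke^{-x^\theta}\sup_{z\le x-h}e^{x^\theta-(x-z)^\theta}\bar\Phi(z/\sigma_k).$$
The exponent $x^\theta-(x-z)^\theta$ increases in $z$, is at most $\lambda z/\theta$ for $z\ge0$, and equals $\lambda z+o(1)$ when $\lambda z$ is bounded.

As $\lambda\sigma_k$ is bounded, both the function being maximized and $e^{\lambda z}\bar\Phi(z/\sigma_k)$ are below $1/2$ once $|\lambda z|$ exceeds a fixed constant. Both are at least $1/2$ at $z=0$. The supremum is therefore $(1+o(1))H(\lambda\sigma_k)$, uniformly in $k$. ∎
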